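\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{example}{Example}[section]
\newtheorem{claim}[example]{Claim}
\newtheorem{theorem}[example]{Theorem}
\newtheorem{proposition}[example]{Proposition}
\newtheorem{corollary}[example]{Corollary}

\newenvironment{pf}{\par\noindent\emph{Proof:}}{\hfill Q.E.D.\par\medskip}
\newenvironment{pfclaim}{\par\noindent\emph{Proof of Claim:}}%
  {\hfill{\footnotesize\textsc{q.e.d.}}\par\medskip}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}_2}

\begin{document}

\title{On a Short Proof of the Failure of the Finite Model Property in
{\L}ukasiewicz and Product $\ALC$ with General Concept Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Fuzzy Description Logics interpret concepts and roles by degrees in
$[0,1]$. Bobillo, Bou and Straccia found an $\ALC$ knowledge base with
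general concept inclusions which, under both {\L}ukasiewicz and Product
semantics, has a witnessed model but no finite one. Most of their proof
verifies, by a different argument for each logic, that every subsumption
degree in their models is attained. We prove the same theorem by one short
argument for both logics. The domain of our model is the interval
$[\frac12,1]$, and each subsumption degree is attained because it is the
infimum of a continuous function on this interval. The proof also covers
the language with an implication constructor.
\end{abstract}


\section{Introduction}
\label{sec:intro}

\emph{Description Logics} (DLs)~\cite{DLHandbook} describe a domain by
means of concepts, which classify its objects, and roles, which relate
them. Their fuzzy versions~\cite{Straccia01,Hajek05} let both hold to a
degree, and depend on a choice of operators for combining degrees. The two
families of operators that concern us are displayed in
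Table~\ref{tab:operators}.

\begin{table}[htbp]
\caption{The {\L}ukasiewicz and Product operators}
\label{tab:operators}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & {\L}ukasiewicz & Product \\
\hline\hline
t-norm $\alpha\otimes\beta$ & $\max\{\alpha+\beta-1,0\}$ & $\alpha\beta$ \\
\hline
t-conorm $\alpha\oplus\beta$ & $\min\{\alpha+\beta,1\}$
  & $\alpha+\beta-\alpha\beta$ \\
\hline
implication $\alpha\Rightarrow\beta$ & $\min\{1-\alpha+\beta,1\}$
  & $\min\{\beta/\alpha,1\}$, or $1$ if $\alpha=0$ \\
\hline
negation $\ominus\alpha$ & $\alpha\Rightarrow 0$ & $\alpha\Rightarrow 0$ \\
\hline
\end{tabular}
\end{center}
\end{table}

Crisp $\ALC$ has the Finite Model Property (FMP): a knowledge base with a
model has a finite one. Bobillo, Bou and Straccia~\cite[Theorems~3.3
and~3.7]{BBS} showed that, when general concept inclusions are allowed,
this fails for both families above, even for \emph{witnessed} models. Their
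definition, which builds on H\'ajek's~\cite{Hajek05}, asks for witnesses of
all role restrictions and also of the subsumption degree between any two
concepts.

The second requirement is the delicate one. Models meeting both were later
called \emph{strongly witnessed}~\cite{BP11,CS11}. Subsequent work went on
to prove undecidability results for these and related
logics~\cite{BP11,CS11,BDP15}, by means of more elaborate knowledge bases
and often without the second requirement. For instance, Cerami and
Straccia note that their canonical model does not meet
it~\cite[footnote~2]{CS11}. We know of no earlier simplification of the
proof in~\cite{BBS} that retains both requirements.

That proof uses two countable models. For {\L}ukasiewicz logic it
establishes $\varepsilon$-estimates on the tail of the sequence of values
of each concept. For Product logic it shows that each such sequence is
either zero, or positive and nondecreasing with limit $1$, and then studies
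limits of quotients. In both cases a further case analysis reduces an
infimum to a minimum over a finite set.

Our purpose is to show that these estimates, the monotonicity and the
limits all become unnecessary if the domain is the whole interval
$[\frac12,1]$. The extreme value theorem then supplies the witnesses, and
it is the only result that we use without proof.

Several ingredients come from earlier work. The knowledge base and the easy
argument excluding finite models are those of~\cite{BBS}. The same paper
adds a limit point to its {\L}ukasiewicz model, and uses the alternative
``zero everywhere or positive everywhere'' in its Product model.
Interpreting modal operators on the continuous functions of a compact
space, where infima become minima, is also a known idea; see Bezhanishvili,
Carai and Morandi~\cite[Remark~3.6 and Lemma~3.7]{BCM}. Our contribution is
the interval model and the resulting common proof.

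Section~\ref{sec:logic} fixes the definitions, and
Section~\ref{sec:models} contains the complete proof.
Section~\ref{sec:discussion} adds three remarks on its scope.


\section{The Fuzzy Description Logics Considered}
\label{sec:logic}

We work in the setting of~\cite{BBS}, with either of the two families in
Table~\ref{tab:operators}.

\paragraph{\textsc{Syntax}}

Starting from concept names $A$ and role names $R$, \emph{concepts} are
generated by
\[
C,D \ ::= \ \top \mid \bot \mid A \mid C\sqcap D \mid C\sqcup D \mid
\neg C \mid \forall R.C \mid \exists R.C .
\]
A \emph{fuzzy knowledge base} (KB) is a finite set of axioms. An axiom is
an assertion $\langle a:C\geq\alpha\rangle$,
$\langle a:C\leq\alpha\rangle$ or $\langle (a,b):R\geq\alpha\rangle$, or a
\emph{general concept inclusion} $\langle C\sqsubseteq D\geq\alpha\rangle$.
Here $a,b$ are individual names and $\alpha\in[0,1]$ is rational. We write
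$\langle a:C=\alpha\rangle$ for the two bounds together, we omit the bound
of an inclusion when it is $1$, and $C\equiv D$ stands for
$C\sqsubseteq D$ and $D\sqsubseteq C$.

\begin{example}[{\cite[Example~2.2]{BBS}}]
The KB $\K$ consists of
\begin{enumerate}
  \item[{\rm (1)}] $\langle a:A=\frac12\rangle$,
  \item[{\rm (2)}] $\top\sqsubseteq\exists R.\top$,
  \item[{\rm (3)}] $\forall R.A\equiv\exists R.A$,
  \item[{\rm (4)}] $A\equiv(\forall R.A)\sqcap(\forall R.A)$.
\end{enumerate}
\end{example}

\paragraph{\textsc{Semantics}}

An \emph{interpretation} $\I$ has a nonempty domain $\Delta^\I$, and
interprets the names by functions $A^\I\colon\Delta^\I\to[0,1]$, functions
$R^\I\colon\Delta^\I\times\Delta^\I\to[0,1]$ and elements
$a^\I\in\Delta^\I$. With the operators acting pointwise, we put
$\top^\I=1$, $\bot^\I=0$, $(C\sqcap D)^\I=C^\I\otimes D^\I$,
$(C\sqcup D)^\I=C^\I\oplus D^\I$ and $(\neg C)^\I=\ominus C^\I$. Role
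restrictions and subsumption degrees are given by
\begin{align}
(\exists R.C)^\I(x) &= \sup_{y\in\Delta^\I}
   \bigl(R^\I(x,y)\otimes C^\I(y)\bigr), \tag{W1}\\
(\forall R.C)^\I(x) &= \inf_{y\in\Delta^\I}
   \bigl(R^\I(x,y)\Rightarrow C^\I(y)\bigr), \tag{W2}\\
(C\sqsubseteq D)^\I &= \inf_{y\in\Delta^\I}
   \bigl(C^\I(y)\Rightarrow D^\I(y)\bigr). \tag{W3}
\end{align}
An axiom holds in $\I$ when the corresponding degree $C^\I(a^\I)$,
$R^\I(a^\I,b^\I)$ or $(C\sqsubseteq D)^\I$ obeys its bound. Thus
$C\sqsubseteq D$ holds iff $C^\I\leq D^\I$ pointwise, and $C\equiv D$ holds
iff $C^\I=D^\I$. A \emph{model} of a KB is an interpretation in which all
its axioms hold.

We call $\I$ \emph{witnessed} if the extrema in (W1), (W2) and (W3) are
attained for all concepts $C,D$, all roles $R$ and all $x\in\Delta^\I$.
This is automatic when the domain is finite.


\section{An Interval Model in Fuzzy $\ALC$}
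\label{sec:models}

We treat the two logics together. For $t\in[\frac12,1]$, the equation
$u\otimes u=t$ has exactly one solution $u\in[0,1]$, namely
\[
s(t)=\frac{1+t}{2}\quad\mbox{({\L}ukasiewicz)},
\qquad\qquad
s(t)=\sqrt{t}\quad\mbox{(Product)}.
\]
The function $s$ maps $[\frac12,1]$ continuously into itself, and
$t<s(t)<1$ whenever $t<1$. So the sequence given by $t_0=\frac12$ and
$t_{n+1}=s(t_n)$ is strictly increasing. We first exclude finite models, as
in~\cite{BBS}.

\begin{proposition}
\label{prop:values}
In every witnessed model $\I$ of $\K$ under {\L}ukasiewicz or Product
semantics, $A^\I$ takes all the values $t_0,t_1,t_2,\dots$
\end{proposition}

\begin{pf}
Axiom (1) provides $t_0$. Suppose that $A^\I(x)=t_n$. By axiom (2), a
witness $y$ of $(\exists R.\top)^\I(x)$ has $R^\I(x,y)=1$. Hence
\[
(\forall R.A)^\I(x)\ \leq\ A^\I(y)\ \leq\ (\exists R.A)^\I(x),
\]
and by axiom (3) these three numbers are equal. Axiom (4) now reads
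$t_n=A^\I(y)\otimes A^\I(y)$, so $A^\I(y)=t_{n+1}$.
\end{pf}

Since finite models are witnessed, we obtain the following.

\begin{corollary}
\label{cor:infinite}
Under {\L}ukasiewicz or Product semantics, every model of $\K$ is infinite.
\end{corollary}

\begin{theorem}[Bobillo, Bou and Straccia]
\label{thm:main}
Under {\L}ukasiewicz semantics, and also under Product semantics, $\K$ has
a witnessed model and has no finite model.
\end{theorem}

\begin{pf}
In view of Corollary~\ref{cor:infinite}, only the witnessed model is
missing. Let
\[
\Delta^\I=[\tfrac12,1],\qquad a^\I=\tfrac12,\qquad A^\I(x)=x,\qquad
R^\I(x,y)=
\begin{cases}
1 & \mbox{if } y=s(x),\\
0 & \mbox{otherwise,}
\end{cases}
\]
and interpret all other individual, concept and role names as $a$, $A$ and
$R$, respectively. A point $y\neq s(x)$ contributes $0$ to the supremum in
(W1) and $1$ to the infimum in (W2). Both are therefore attained at
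$y=s(x)$, and
\begin{equation}
(\exists R.C)^\I\ =\ (\forall R.C)^\I\ =\ C^\I\circ s
\qquad\mbox{for every concept } C. \tag{$*$}
\end{equation}
Axiom (1) holds by definition. By $(*)$, axioms (2), (3) and (4) say that
$1\leq 1$, that $s(x)=s(x)$, and that $x=s(x)\otimes s(x)$. So $\I$ is a
model of $\K$.

It remains to attain the infimum in (W3). Call a function
$f\colon[\frac12,1]\to[0,1]$ \emph{good} if it is continuous and, in the
Product case, is either identically $0$ or everywhere positive.

\begin{claim}
\label{claim:good}
If $f$ and $g$ are good, then so are $f\circ s$, $f\otimes g$, $f\oplus g$
and $f\Rightarrow g$.
\end{claim}

\begin{pfclaim}
The function $f\circ s$ is continuous and takes only values of $f$, so it
is good. The {\L}ukasiewicz operators are continuous, which settles that
case. In the Product case, if $f$ and $g$ are both positive, the other
three functions are $fg$, $f+g(1-f)$ and $\min\{g/f,1\}$, which are
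continuous and positive. If $f$ or $g$ is identically $0$, each of the
three is one of $0$, $1$, $f$, $g$.
\end{pfclaim}

The functions $0$, $1$ and $A^\I$ are good, and $\ominus f$ is
$f\Rightarrow 0$. By the claim and $(*)$, induction on $C$ shows that every
$C^\I$ is good. Hence, for all concepts $C$ and $D$, the function
$C^\I\Rightarrow D^\I$ is good as well. Being continuous on the compact
interval $[\frac12,1]$, it attains its infimum.
\end{pf}


\section{Discussion}
\label{sec:discussion}

We close with three remarks, none of which is needed for
Theorem~\ref{thm:main}.

The first concerns the language. Suppose that we add a constructor $C\to D$
with $(C\to D)^\I=C^\I\Rightarrow D^\I$. Claim~\ref{claim:good} already
covers $\Rightarrow$, so the theorem and its proof remain valid word for
word. By contrast, the authors of~\cite{BBS} point out that their induction
for Product logic depends on the absence of this constructor.

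The second is that nothing is lost by using an uncountable domain, because
the countable models of~\cite{BBS} are restrictions of ours. We have
$t_n=1-2^{-n-1}$ in the {\L}ukasiewicz case and $t_n=2^{-1/2^n}$ in the
Product case, so $t_n\to1$. The set $X=\{t_0,t_1,\dots\}\cup\{1\}$ is
therefore compact, and $s$ maps it into itself. Equation $(*)$ holds in the
restriction of $\I$ to $X$, with the same witnesses, so every concept keeps
its values on $X$. By compactness, this restriction is a countable
witnessed model of $\K$. For {\L}ukasiewicz logic it is the model
of~\cite{BBS}, up to the names of the points.

The Product model of~\cite{BBS} is the further restriction to
$X\setminus\{1\}$, which $s$ also maps into itself. To see that it is
witnessed, suppose that $f=C^\I\Rightarrow D^\I$ has its minimum over $X$
at the point $1$. Since $s(1)=1$ and the operators preserve $\{0,1\}$, we
have $f(1)\in\{0,1\}$. If $f(1)=0$, then $f$ is identically $0$ because it
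is good. If $f(1)=1$, then $f$ is identically $1$ on $X$. Either way $t_0$
is also a witness. These arguments apply equally when $\to$ is present.

The third remark is that, for Product logic, continuity of the concepts
would not be enough without the condition on zeros. Replace the Product
negation by $\ominus\alpha=1-\alpha$, keeping the other Product operators.
All $\ALC$ concepts are then still continuous in the interval model, and
yet $\K$ has no witnessed model at all, in the sense that includes (W3).
Indeed, suppose that $\mathcal{J}$ is one, and let $t=A^{\mathcal{J}}(x)$.
Axiom (4) gives $(\forall R.A)^{\mathcal{J}}(x)=\sqrt t$, so
\[
(\neg A)^{\mathcal{J}}(x)\Rightarrow(\neg\forall R.A)^{\mathcal{J}}(x)
\ =\
\begin{cases}
\dfrac{1-\sqrt t}{1-t}=\dfrac{1}{1+\sqrt t} & \mbox{if } t<1,\\[2ex]
1 & \mbox{if } t=1.
\end{cases}
\]
This value always exceeds $\frac12$. The proof of
Proposition~\ref{prop:values} does not involve negation, so $t$ takes all
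the values $t_n$, which tend to $1$ from below. Thus
$(\neg A\sqsubseteq\neg\forall R.A)^{\mathcal{J}}=\frac12$, and this
infimum is not attained, a contradiction.


\end{document}
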